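# NORM-MAXIMIZATION AND THE NUMBER OF FACETS

Claude

*Autonomous unpublished manuscript*

Bodlaender, Gritzmann, Klee and van Leeuwen conjectured that maximizing a norm over a polytope given by inequalities is **NP**-hard unless the unit ball is a polytope with polynomially many facets. We prove a corrected form of the conjecture for every normalized norm on the finitely supported sequences whose $n$-dimensional unit ball can be described to $t$ digits by a linear program constructible in time polynomial in $n$ and $t$. Let $G(n)$ be the number of facets needed to approximate that ball with relative error $2^{-n}$. If $G(n)\ge 2^{n^\delta}$ for some $\delta>0$ and all large $n$, maximization is **NP**-hard under randomized reductions. Under a nonuniform exponential time hypothesis, computing the maximum to a prescribed number of digits is **NP**-hard only in this case, and it has polynomial-size circuits exactly when $G$ is polynomially bounded. For arbitrary sequences of norms the conjecture fails unless **P** = **NP**: we construct explicit unit balls with exponentially many facets for which maximization takes polynomial time.

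## Introduction

Let $\mathcal N$ be a sequence of norms, one on each $\mathbb R^n$, with unit balls $B_n$. Write $\mu(P)$ for the maximum of the norm over a polytope $P$. We study the following problem MAX$\mathcal N$.

*Instance:* A positive integer $n$, a rational $\beta>0$, and an $\mathcal H$-polytope $P\subset\mathbb R^n$, that is, a polytope given by rational linear inequalities.

*Question:* Does $P$ contain a point of norm at least $\beta$?

If $B_n$ is a polytope, one linear program for each facet answers the question. Otherwise one can approximate $B_n$ by a polytope and proceed in the same way. Our subject is whether any norm admits an essentially better method.

For the finite $p$-norms, **NP**-hardness was proved in [10] and [17]. Bodlaender, Gritzmann, Klee and van Leeuwen [5] extended it to unit balls with a suitably presented, strictly inscribed parallelotope, and they made the conjecture quoted above. They doubted that their method could prove it, since they expected most bodies to have no inscribed parallelotope. Later work on $p$-norms excluded constant-factor approximation [6] and established parameterized hardness [16], [8]. We know of no earlier lower bound that derives hardness from the number of facets.

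We call $\mathcal N$ *coherent* if $\|(x,0)\|=\|x\|$ for all $x$ and each standard basis vector has norm at most 1. Thus $\mathcal N$ is a single normalized norm on the finitely supported sequences. We call $\mathcal N$ *describable* if $B_n$ can be approximated with relative error $\eta$ by a projection of an $\mathcal H$-polytope that is computable in time polynomial in $n$ and $\log(1/\eta)$. Neither condition involves smoothness, or invariance under permutations or sign changes of the coordinates. Section by section, the results are as follows.

(Section 2) For every coherent $\mathcal N$, if $2^{k+3}$ facets are needed to approximate $B_n$, then any sufficiently accurate linear description of $B_n$ yields a randomized reduction from satisfiability in $k$ variables to MAX$\mathcal N$.

(Section 3) For coherent describable norms, this gives the classification stated in the abstract. If the descriptions are exact, the number of facets of $B_n$ replaces $G(n)$. In that case, under the hypothesis (H) below, MAX$\mathcal N\in\mathbf P$ if and only if the facets can be listed in polynomial time.

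(Section 3) Under (H), a coherent describable norm has a nonuniform fully polynomial approximation scheme if and only if polyhedral approximation already provides one.

(Section 3) If $\mathcal N$ is coherent and even one $B_n$ is semialgebraic over $\mathbb Q$ but not a polytope, then MAX$\mathcal N$ is **NP**-hard.

(Section 4) There is an explicit sequence of norms, not coherent, whose unit balls have at least $2^n$ facets and for which MAX$\mathcal N\in\mathbf P$.

The reduction does not search for a cube in $B_n$. It hashes the points of the dual ball to truth assignments, and takes a convex relaxation of the set of points whose assignments falsify the formula. If the formula is unsatisfiable, nothing is lost. Otherwise an extreme point is probably cut off.

Several of the tools are borrowed. Convex hulls of unions are formed as by Balas [3]. Circuits on the vertices of a cube have long been simulated by linear programs [20], [2], and Hrubeš [12] gave such a simulation with an exponentially small margin. Lemma 4 does this for the extreme points of an arbitrary polytope. The two hash families come from [7] and [9], and the use of farthest points goes back to Straszewicz's theorem on exposed points.

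A *formula* is a 3-CNF formula without repeated clauses, so one in $k$ variables is encoded by $O(k^3)$ bits. Logarithms have base 2. The **NP**-hardness results are unconditional. The characterizations use the following nonuniform, almost-everywhere form of the exponential time hypothesis [13].

**(H)** *There is $c>0$ such that, for all large $k$, each circuit deciding satisfiability of formulas in $k$ variables has size at least $2^{ck}$.*

Randomized circuits with bounded error obey the same bound up to a factor polynomial in $k$, since one can repeat them and fix the random bits [1].

## 1. Presentations and approximations

We write $|x|$ for the Euclidean length, $U$ for the Euclidean unit ball, and $Q^\circ$ for the polar of $Q$. With $K_n=B_n^\circ$, we have $\|x\|=\max_{v\in K_n}\langle v,x\rangle$.

Let $g(n,\varepsilon)$ be the least number of points of $K_n$ whose convex hull contains $(1-\varepsilon)K_n$. By polarity, it is the least number of facets of a polytope lying between $B_n$ and $(1-\varepsilon)^{-1}B_n$. Put
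$$G(n)=g(n,2^{-n}).$$
The usual volume bound for nets gives $g(n,\varepsilon)\le(3/\varepsilon)^n$. If $\mathcal N$ is coherent, then $B_n$ is a section of $B_{n+1}$, so $g(n,\varepsilon)$ and $G(n)$ are nondecreasing in $n$.

An *$\mathcal E$-presentation* (extended formulation) of a polytope $Q$ is a rational system for which
$$Q=\{x: Ax+Cy\le b\text{ for some }y\}.$$
We use two standard facts; see [19] and [3].

(E1) The vertices of $Q$, and suitable vectors $y$ lying over them, have size polynomial in that of the presentation. We therefore assume that the system includes bounds of polynomial size on all variables. The maximum over $Q$ of a rational linear function is computable in polynomial time.

(E2) Presentations of intersections, products, affine images and convex hulls of unions are computable in polynomial time. For the convex hull one uses
$$x=\sum x^i,\qquad A_ix^i+C_iy^i\le\lambda_ib_i,\qquad \lambda_i\ge0,\qquad\sum\lambda_i=1.$$
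Because of the bounds, this is correct even when some of the sets are empty. If $0\in\operatorname{int}Q$, then duality gives
$$Q^\circ=\{A^T\lambda:\lambda\ge0,\ C^T\lambda=0,\ b^T\lambda\le1\}.$$

An *$\eta$-description* of $B_n$ is an $\mathcal E$-presentation of a polytope $S$ with $S\subseteq B_n\subseteq(1+\eta)S$. Replacing $S$ by $S\cap(-S)$, we may assume that $S=-S$. The sequence $\mathcal N$ is

- *exactly describable* if a 0-description is computable in time polynomial in $n$;
- *describable* if an $\eta$-description is computable in time polynomial in $n$ and $\log(1/\eta)$;
- *weakly describable* if one is computable in time polynomial in $n$ and $1/\eta$.

Each property implies the next, and each is preserved by sums, maxima and passage to the dual norm. The Euclidean norm is describable [4].

Coherence allows the auxiliary variables of a presentation to be hidden in spare coordinates.

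**Lemma 1.** *Let $\mathcal N$ be coherent. From a nonempty $\mathcal E$-presented polytope $P$ and a rational $\theta>0$, one can construct in polynomial time an $\mathcal H$-polytope $P'$ with $|\mu(P')-\mu(P)|\le\theta$.*

**Proof.** Using the bounds on $y$, choose $\tau>0$ so that $\tau\|y\|_1\le\theta$ for every feasible $(x,y)$. Let $P'=\{(x,\tau y):Ax+Cy\le b\}$. Then $\|(x,0)\|=\|x\|$ and $\|(0,\tau y)\|\le\theta$. ∎

## 2. Cutting off extreme points

A point $v$ of a polytope $R$ is *sharply exposed* by a vector $z$ if
$$\langle z,v-w\rangle\ge\tfrac12|v-w|^2\qquad\text{for all }w\in R.\tag{1}$$

For the next two lemmas, let $0<\varepsilon\le1/2$ and $0<\eta\le\varepsilon/4$. Let $S$ be an $\eta$-description of $B_n$ and put $R=S^\circ$, so that
$$K_n\subseteq R\subseteq(1+\eta)K_n.$$
The ellipsoid method finds, in polynomial time, concentric homothetic ellipsoids inside and around $R$ with ratio $(n+1)\sqrt n$ [11, Theorem 4.6.1]. Since $R=-R$, both may be centered at 0. After a rational change of coordinates we therefore have
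$$\frac1{16n^2}\,U\subseteq R\subseteq\frac14\,U.$$
The inverse transpose is applied to the space containing $B_n$, and both changes are undone before Lemma 1 is used. Set
$$D=16n^2/\varepsilon,\qquad \sigma=1/(4Dn).$$

**Lemma 2.** *There is a finite set $V\subset R$ with $|V|\ge g(n,\varepsilon)$ such that*

*(i) any two points of $V$ differ by at least $\sigma$ in some coordinate;*

*(ii) each $v\in V$ is sharply exposed by a vector $z_v$ with $0<\langle z_v,v\rangle\le D$.*

**Proof.** For each unit vector $u$, let $v=v(u)$ be a point of $R$ farthest from $-Du$. Expanding $|w+Du|^2\le|v+Du|^2$ gives (1) with $z=v+Du$. Since $v$ is a boundary point, $v\ne0$, and (1) with $w=0$ gives $\langle z,v\rangle>0$. Also $\langle z,v\rangle\le1/16+D/4\le D$. The same expansion gives
$$\langle u,v\rangle\ge\max_{w\in R}\langle u,w\rangle-\frac1{32D}.$$

Let $V$ be a maximal set of points $v(u)$ at mutual distances at least $1/(4D)$. Then (i) and (ii) hold. In each unit direction, the maximum over $V$ falls short of that over $R$ by at most $1/(2D)$, and the maximum over $R$ is at least $1/(16n^2)$. Hence $\operatorname{conv}V\supseteq(1-\varepsilon/2)R$. The set $(1+\eta)^{-1}V$ thus lies in $K_n$, and its convex hull contains $(1-\varepsilon)K_n$. ∎

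The set $V$ is used only in the analysis and is never computed.

**Lemma 3.** *Let $R'\subseteq R$ be a polytope, possibly empty, and let $P$ be the polar of $\operatorname{conv}(R'\cup\frac12R)$. If $R'=R$, then $\mu(P)\le1$. If some $v\in V$ satisfies*
$$\langle z_v,v-w\rangle\ge4D\eta\qquad\text{for all }w\in R',\tag{2}$$
*then $\mu(P)\ge1+2\eta$.*

**Proof.** In the first case $P=S$. In the second, let $h=\langle z_v,v\rangle\le D$, which is the maximum of $z_v$ over $R$. Since $4\eta\le1/2$, the functional $z_v$ is at most $(1-4\eta)h$ on both $R'$ and $\frac12R$. So $x=z_v/((1-4\eta)h)$ belongs to $P$, and
$$\|x\|\ge\frac{\langle v,x\rangle}{1+\eta}\ge\frac{1+4\eta}{1+\eta}\ge1+2\eta.\qquad∎$$

The next lemma lets a circuit decide which extreme points are removed. The depth of the cut does not depend on the presentation of $R$. This matters because $\eta$ must be chosen before that presentation is known.

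**Lemma 4.** *Let $R\subset[0,1)^n$ be any $\mathcal E$-presented polytope, and let $c(w)\in\{0,1\}^{nt}$ list the first $t$ binary digits of each coordinate of $w$. Let $\Gamma$ be a circuit with $nt$ inputs and at most $s$ NAND gates. In polynomial time one can construct an $\mathcal E$-presented polytope $R_\Gamma\subseteq R$ with these properties:*

*(i) If $w\in R$ and $\Gamma(c(w))=1$, then $w\in R_\Gamma$.*

*(ii) Suppose that $v\in R$ is sharply exposed by $z$, that each coordinate of $v$ is at distance at least $\delta>0$ from $2^{-t}\mathbb Z$, and that $\Gamma(c(v))=0$. Then*
$$\langle z,v-w\rangle\ge(\delta/3)^{2(nt+s)}\qquad\text{for all }w\in R_\Gamma.$$

**Proof.** Number the digits and then the gates as $y_1,\dots,y_J$ in order of evaluation, where $J\le nt+s$ and $y_J$ is the output. There are affine functions $\lambda_j(w,y_1,\dots,y_{j-1})$ such that, in a correct evaluation, $y_j=1$ exactly when $\lambda_j\ge0$. For digit $l$ of coordinate $i$, with earlier digits $y_{i,1},\dots,y_{i,l-1}$, take
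$$\lambda_j=w_i-\sum_{r<l}2^{-r}y_{i,r}-2^{-l}.$$
For a gate with inputs $y_a$ and $y_b$, take $\lambda_j=\frac32-y_a-y_b$.

Let $Z_j=R\times[0,1]^{j-1}$, and let $Y_j$ be the convex hull of the two pieces
$$(Z_j\cap\{\lambda_j\ge0\})\times\{1\}\qquad\text{and}\qquad(Z_j\cap\{\lambda_j\le0\})\times\{0\}.$$
Define $R_\Gamma$ to consist of all $w$ for which some $y$ with $y_J=1$ satisfies $(w,y_1,\dots,y_j)\in Y_j$ for every $j$. Each $Y_j$ is formed directly from $R$, so the total size is polynomial. The correct evaluation proves (i).

For (ii), let $y^*$ be the correct evaluation at $v$, and put
$$E_j(w,y)=\langle z,v-w\rangle+\sum_{i\le j}|y_i-y_i^*|.$$
Since $y^*$ is a 0–1 vector, $E_{j-1}$ is affine and nonnegative on $Z_j$.

We have $\delta\le1/2$, and hence $|\lambda_j(v,y^*)|\ge\delta$ for all $j$. Call the piece with last coordinate $1-y_j^*$ the *wrong* piece. At any of its points $(w',y')$, the value of $\lambda_j$ differs from $\lambda_j(v,y^*)$ by at least $\delta$. Therefore
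$$|w'-v|+2\sum_{i<j}|y_i'-y_i^*|\ge\delta.$$
One of the two terms is at least $\delta/2$. By (1), it follows that $E_{j-1}\ge\delta^2/8$ on the wrong piece.

Now let $y$ witness that $w\in R_\Gamma$. When $(w,y_1,\dots,y_j)$ is written as a convex combination of the two pieces, the wrong one has weight $|y_j-y_j^*|$. Thus
$$|y_j-y_j^*|\le 8\delta^{-2}E_{j-1}(w,y),\qquad\text{and so}\qquad E_j(w,y)\le9\delta^{-2}E_{j-1}(w,y).$$
Since $y_J=1$ and $y_J^*=0$, we have $E_J(w,y)\ge1$. Hence $E_0(w,y)\ge(\delta/3)^{2J}$. ∎

**Theorem 5.** *Let $\mathcal N$ be coherent. Given $n$, a power of two $\varepsilon\le1/2$, and a formula $F$ in $k$ variables, one can compute a rational $\eta>0$ such that a randomized algorithm turns any $\eta$-description of $B_n$ into an $\mathcal H$-polytope $P$ with these properties:*

*(i) If $F$ is unsatisfiable, then $\mu(P)\le1+\eta/2$.*

*(ii) If $F$ is satisfiable and $g(n,\varepsilon)\ge2^{k+3}$, then $\mu(P)\ge1+3\eta/2$ with probability at least $1/2$.*

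*Either of the following can be arranged:*

*(A) $\log(1/\eta)$ is bounded by a polynomial in $n$, $k$ and $\log(1/\varepsilon)$;*

*(B) $1/\eta$ is bounded by a polynomial in $n$, $k$ and $1/\varepsilon$.*

*In each case the running time is polynomial in the three listed quantities and the size of the description.*

**Proof.** By Lemma 3, and Lemma 1 with $\theta=\eta/2$, it suffices to construct an $\mathcal E$-presented $R'\subseteq R$ that equals $R$ in case (i) and satisfies (2) with probability at least $1/2$ in case (ii). In case (ii), fix a satisfying assignment $a\in\{0,1\}^k$. Both choices of $\eta$ below satisfy $\eta\le\varepsilon/4$.

(A) Let $t=\lceil\log(1/\sigma)\rceil$, $M=40n$ and $\delta=2^{-t}/M$. Choose $\theta$ uniformly from $\{0,\delta,\dots,(M-1)\delta\}$. For the purpose of applying Lemma 4, translate $R$ by $(\frac12+\theta)(1,\dots,1)$, which puts it in $[0,1)^n$. By Lemma 2(i), the codes $c(v)$ for $v\in V$ are distinct.

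Independently choose a uniformly random affine map $h:\mathbb F_2^{nt}\to\mathbb F_2^k$. Let $\Gamma$ accept $c$ exactly when $h(c)$ falsifies $F$. A polynomial bound $s$ on its size is known in advance. Set
$$\eta=\frac{(\delta/3)^{2(nt+s)}}{4D},$$
and let $R'$ be $R_\Gamma$ translated back. If $F$ is unsatisfiable, then $R'=R$ by Lemma 4(i).

In case (ii), call $v\in V$ *safe* if all its translated coordinates are at distance at least $\delta$ from $2^{-t}\mathbb Z$. Each coordinate excludes at most two values of $\theta$, so $v$ is unsafe with probability at most $1/20$. By Markov's inequality, with probability at least $9/10$ at least half of $V$ is safe, giving at least $2^{k+2}$ safe points.

For such a $\theta$, the events $h(c(v))=a$ are pairwise independent and have probability $2^{-k}$. The number that occur among safe points has mean at least 4 and variance at most its mean. By Chebyshev's inequality, it is positive with probability at least $3/4$. Lemma 4(ii) then gives (2), and $\frac9{10}\cdot\frac34>\frac12$.

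(B) Now let $M=20k$, $r=\sigma/(M^2n)$ and $\eta=r^2/(8D)$. For $1\le i\le k$, choose $u_i\in\{1,\dots,M\}^n$ and $\theta_i\in\{0,1/M,\dots,(M-1)/M\}$ uniformly and independently, and put
$$t_i(w)=\langle u_i,w\rangle/\sigma+\theta_i.$$
On $R$, the function $\lfloor t_i\rfloor$ takes values in a known range of $O(Mn/\sigma)$ integers. Give these integers independent uniform colors $\chi_i(j)\in\{0,1\}$. The *label* of $w$ is the assignment $(\chi_i(\lfloor t_i(w)\rfloor))_{i\le k}$.

For each clause, with variable set $I$, and each choice of integers $(j_i)_{i\in I}$ whose colors falsify it, form the piece
$$\{w\in R: j_i\le t_i(w)\le j_i+1\text{ for }i\in I\}.$$
There are polynomially many pieces because $|I|\le3$. Let $R'$ be the convex hull of their union. If $F$ is unsatisfiable, every label falsifies a clause, so $R'=R$.

In case (ii), let $X$ count the points $v\in V$ that have label $a$ and for which every $t_i(v)$ is at distance at least $1/M$ from $\mathbb Z$. With $m=2^{-k}|V|\ge8$, we have
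$$\mathbb EX\ge(1-2/M)^k\,m\ge0.9\,m.$$
Let $v\ne v'$ belong to $V$, and fix all coordinates of $u_i$ except one in which $v$ and $v'$ differ by at least $\sigma$. The $M$ possible values of $t_i(v)-t_i(v')$ are then at least 1 apart, so at most two lie in $(-1,1)$. Hence $\lfloor t_i(v)\rfloor=\lfloor t_i(v')\rfloor$ with probability at most $2/M$. Both points therefore have label $a$ with probability at most $4^{-k}(1+2/M)^k$. It follows that
$$\mathbb EX^2\le m+e^{0.1}m^2\le1.25\,m^2,\qquad\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}>\frac12.$$

Let $v$ be counted by $X$, and let $w$ lie in a piece. Since $a$ satisfies the corresponding clause, $j_i\ne\lfloor t_i(v)\rfloor$ for some $i\in I$. Thus $|t_i(w)-t_i(v)|\ge1/M$, which gives $|w-v|\ge r$. By (1),
$$\langle z_v,v-w\rangle\ge r^2/2=4D\eta.$$
This linear inequality extends from the pieces to $R'$. ∎

## 3. The classification

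For a curved norm, exact comparison with $\beta$ may be difficult even when $P$ is a single point. We therefore also consider the following problem DIGITS$\mathcal N$, which reduces to MAX$\mathcal N$ by binary search when $\mathcal N$ is coherent.

*Instance:* A nonempty $\mathcal H$-polytope $P$, and a positive integer $t$ in unary.

*Task:* Compute $\mu(P)$ with error at most $2^{-t}$.

Say that a function *grows exponentially* if, for some $\delta>0$, it is at least $2^{n^\delta}$ for all large $n$.

**Theorem 6.** *Let $\mathcal N$ be coherent and describable.*

*(i) If $G$ grows exponentially, then MAX$\mathcal N$ and DIGITS$\mathcal N$ are **NP**-hard under randomized reductions.*

*(ii) Under (H), DIGITS$\mathcal N$ is **NP**-hard under randomized reductions only if $G$ grows exponentially.*

*(iii) Under (H), DIGITS$\mathcal N$ has polynomial-size circuits if and only if $G$ is polynomially bounded. In particular, MAX$\mathcal N\notin\mathbf P$ when $G$ is not polynomially bounded.*

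**Proof.** For (i), given a formula in $k$ variables, choose $n$ polynomial in $k$ with $G(n)\ge2^{k+3}$. Apply Theorem 5(A) with $\varepsilon=2^{-n}$. The two outcomes are distinguished by the threshold $\beta=1+\eta$, and also by polynomially many digits of $\mu(P)$.

Next we give an upper bound. In an instance of DIGITS$\mathcal N$ of size $L$, every $x\in P$ satisfies $\|x\|\le\|x\|_1\le2^{\operatorname{poly}(L)}$. Relative error $2^{-q}$ therefore suffices, for a suitable $q\ge n$ polynomial in $L$. Take $g(n,2^{-q})\le G(q)$ functionals that achieve this error, round them to polynomially many digits, and maximize each over $P$. This gives circuits of size
$$G(q)\cdot\operatorname{poly}(L),\tag{3}$$
and proves the "if" part of (iii).

If DIGITS$\mathcal N$ is **NP**-hard, then (3) yields circuits of size $G(k^b)\operatorname{poly}(k)$ for satisfiability in $k$ variables, for some integer $b$. By (H), $G(k^b)\ge2^{ck/2}$ for all large $k$. Since $G$ is nondecreasing, (ii) follows.

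Finally, suppose that DIGITS$\mathcal N$ has polynomial-size circuits. Given $n$, let $k=\lfloor\log G(n)\rfloor-3$, so that $k=O(n^2)$. If $k\ge1$, Theorem 5(A) gives circuits of size polynomial in $n$ for satisfiability in $k$ variables. By (H), either $k$ is below an absolute constant or $2^{ck}\le\operatorname{poly}(n)$. Hence $G$ is polynomially bounded. ∎

For polytopal norms the result can be stated in the terms of the original conjecture.

**Corollary 7.** *Let $\mathcal N$ be coherent and exactly describable, and let $f(n)$ be the number of facets of $B_n$. Then MAX$\mathcal N\in\mathbf{NP}$, and the problem is **NP**-hard under randomized reductions if $f$ grows exponentially. Under (H),*

*(i) it is **NP**-hard under randomized reductions only in that case;*

*(ii) it has polynomial-size circuits if and only if $f$ is polynomially bounded;*

*(iii) it belongs to **P** if and only if the facets of $B_n$ can be listed in time polynomial in $n$.*

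**Proof.** The number $\mu(P)$ is the inner product of a vertex of $P$ and a vertex of $K_n$, so it is a rational of polynomial size. Consequently MAX$\mathcal N$ and DIGITS$\mathcal N$ reduce to each other. A maximizing vertex of $P$ is a certificate, and its norm can be computed by linear programming.

Clearly $G(n)\le f(n)$. For each vertex $v$ of $K_n$, let $x_v$ be the average of $n$ affinely independent vertices of the corresponding facet of $B_n$. Then $\langle v,x_v\rangle=1$. By (E1), all other vertices $v'$ satisfy $\langle v',x_v\rangle\le1-\gamma$, where $\gamma=2^{-\operatorname{poly}(n)}$.

Write a point $w\in K_n$ as a convex combination of vertices. If $\langle w,x_v\rangle\ge1-\gamma/3$, then $v$ has weight at least $2/3$, and this can hold for only one $v$. Therefore $f(n)\le g(n,\gamma/3)\le G(n^b)$ for some $b$ and all $n\ge2$. Everything except (iii) now follows from Theorem 6.

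A list of the facets gives a polynomial algorithm. Conversely, suppose that MAX$\mathcal N\in\mathbf P$, so that $f$ is polynomially bounded by (ii). Choose a cube $W\supseteq2B_n$ with coordinates of polynomial size. Maintain a set $T$ of vertices of $K_n$, initially empty, and let
$$P_T=\{x\in W:\langle v,x\rangle\le1\text{ for all }v\in T\}.$$
On any face of $P_T$, the maximum norm is either at most 1 or at least $1+2^{-\operatorname{poly}(n)}$, so we can decide which holds.

If $\mu(P_T)\le1$, then $P_T=B_n$ and the list is complete. Otherwise, turn the inequalities of $P_T$ into equations one at a time, keeping a change whenever the maximum remains above 1. This ends at a vertex $x$ with $\|x\|>1$. Lexicographic linear programming finds a vertex $v$ of $K_n$ with $\langle v,x\rangle>1$, which we add to $T$. There are at most $f(n)$ such rounds. ∎

The range between (i) and (ii) does occur. Divide the coordinates into consecutive blocks of lengths $\lceil\log^2j\rceil$, $j\ge2$, and take the largest 1-norm of a block. Then $f(n)=2^{\Theta(\log^2n)}$, so under (H) the problem is neither polynomial nor **NP**-hard. This is why the conjecture needs two thresholds.

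The second construction in Theorem 5 applies to approximation at moderate precision.

**Theorem 8.** *Let $\mathcal N$ be coherent and weakly describable.*

*(i) If $g(n,n^{-a})$ grows exponentially for some $a>0$, then for some $b$ it is **NP**-hard under randomized reductions to approximate $\mu(P)$ with relative error $d^{-b}$ for $\mathcal H$-polytopes $P\subset\mathbb R^d$.*

*(ii) Under (H), $\mu(P)$ can be approximated with relative error $\varepsilon$ by circuits of size polynomial in the input size and $1/\varepsilon$ if and only if $g(n,\varepsilon)$ is bounded by a polynomial in $n$ and $1/\varepsilon$.*

**Proof.** For (i), use Theorem 5(B) with $n$ polynomial in $k$, and with $\varepsilon$ the largest power of two not exceeding $n^{-a}$. Relative error $\eta/8$ distinguishes the outcomes. Here $1/\eta$ is polynomial in $n$, and $d\ge n$.

Suppose that the circuits in (ii) exist. We may restrict $\varepsilon$ to powers of two. Put $k=\lfloor\log g(n,\varepsilon)\rfloor-3\le n\log(3/\varepsilon)$. If $k\ge1$, Theorem 5(B) gives circuits of size $\operatorname{poly}(n,1/\varepsilon)$ for satisfiability in $k$ variables, and (H) gives the required bound on $g$.

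For the converse, maximize $g(n,\varepsilon/2)$ suitable functionals over $P$. A 1-description of $B_n$ and (E1) show that $\|x\|\ge2^{-\operatorname{poly}(n)}\|x\|_1$, so these functionals can be rounded to polynomially many digits. ∎

Describability is not needed when the norm has a single algebraic curved part. The reduction is then deterministic. Its first step gives the known hardness of optimization against a parabola, due to Pardalos and Vavasis [18].

**Theorem 9.** *If $\mathcal N$ is coherent and some $B_n$ is semialgebraic over $\mathbb Q$ but not a polytope, then MAX$\mathcal N$ is **NP**-hard.*

**Proof.** Let $\Pi_k=\operatorname{conv}\{(j,j^2):0\le j<2^k\}$. With $N=2^k-1$, we have the reflection relation (compare [14])
$$\Pi_k=\{(\xi+s,\zeta+Ns):(\xi,\zeta)\in\Pi_{k-1},\ 0\le s\le N-2\xi\}.$$
Indeed, the right side is convex. It consists of the segments joining the points of $\Pi_{k-1}$ to their images under the affine map that takes $(j,j^2)$ to $(N-j,(N-j)^2)$. So $\Pi_k$ has an $\mathcal E$-presentation of polynomial size, and so does its affine image
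$$Q=\operatorname{conv}\{(\xi_j,\xi_j^2):0\le j<2^k\},\qquad \xi_j=(2j+1)/2^{k+1}.$$

On $Q$ we have $\xi^2\le\zeta$, with equality exactly at the vertices. Each vertex is sharply exposed by a large multiple of an exposing vector, and the first $k$ digits of $\xi_j$ are those of $j$. Apply Lemma 4 with $t=k$, $\delta=4^{-k-1}$, and a circuit $\Gamma$ that accepts when these digits satisfy $F$.

If $Q_\Gamma$ is empty, then $F$ is unsatisfiable. Otherwise the convex function $\xi^2-\zeta$ attains its maximum at a vertex of $Q_\Gamma$. That maximum is 0 if $F$ is satisfiable. By (E1), it is at most $-\gamma$ otherwise, for a computable $\gamma=2^{-\operatorname{poly}(k)}$.

Now fix $n$ as in the statement. By semialgebraic cell decomposition, the norm is analytic on each of finitely many connected open sets with dense union. If its Hessian vanished on all of them, the norm would be a maximum of finitely many affine functions, and $B_n$ would be a polytope. So there are rational vectors $p$ and $q$ with
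$$\|p+sq\|=a+bs+cs^2+O(s^3),\qquad a,c>0.$$
The constants $a,b,c$ are definable over $\mathbb Q$ and hence algebraic, so their digits can be computed in polynomial time.

For small $\tau>0$, define an affine map by
$$T(\xi,\zeta)=(1-r)p+\tau\xi q,\qquad r=(b\tau\xi+c\tau^2\zeta)/a.$$
By homogeneity, uniformly on the unit square,
$$\|T(\xi,\zeta)\|=a(1-r)+b\tau\xi+c\tau^2\xi^2+O(\tau^3)=a+c\tau^2(\xi^2-\zeta)+O(\tau^3).$$
This remains true when the coefficients of $T$ are rounded with error $\tau^3$. Let $\tau$ be a sufficiently small constant multiple of $\gamma$, and apply Lemma 1 to $T(Q_\Gamma)$ with $\theta=\tau^3$. A rational $\beta$ within $\tau^3$ of $a-c\tau^2\gamma/2$ separates the two cases. ∎

## 4. A tractable norm with many facets

The hypotheses of Corollary 7 cannot both be omitted. In the following example the facets are grouped around the nodes of a binary tree, and no hyperplane passes close to many nodes. A polytope with few inequalities that lies inside the ball can then come close to only a few of them.

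**Theorem 10.** *For each positive integer $b$ there is a sequence of norms $\mathcal N$ with MAX$\mathcal N\in\mathbf P$ such that, for each $n\ge2$, $B_n$ is a polytope with at least $2^{n^b}$ facets, each having rational coefficients of size polynomial in $n$.*

**Proof.** Put
$$h=n^b,\qquad r_j=16^{-j},\qquad \Lambda=84/r_h,\qquad\varepsilon=\frac{(r_h/2)^n}{100n},$$
and let $d(t)=(-t,1,t^2,t^3,\dots,t^{n-1})$. The *nodes* are the words $\sigma$ over $\{-1,1\}$ of length $|\sigma|\le h$. Starting with $t_\emptyset=0$ and $a_\emptyset=e_1$, define, for $|\sigma|=j$ and $s=\pm1$,
$$t_{\sigma s}=t_\sigma+\tfrac12sr_j,\qquad a_{\sigma s}=a_\sigma+\varepsilon^{j+1}\bigl(s\,d(t_\sigma)-2e_1\bigr).$$
If $\tau$ begins with $\sigma s$, summing geometric series gives
$$\tfrac7{15}r_j\le s(t_\tau-t_\sigma)\le\tfrac8{15}r_j,\qquad\|a_\tau-a_\sigma\|_\infty\le4\varepsilon^{j+1}.\tag{4}$$
In particular, the numbers $t_\sigma$ are distinct multiples of $r_h$ in $(-1,1)$. Let
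$$\psi_\sigma(y)=y_1+t_\sigma y_2+r_{|\sigma|}\max_{i\ge2}|y_i|.$$
This is the maximum of $2(n-1)$ linear functionals, and $|\psi_\sigma(y)|\le3\|y\|_\infty$. Define
$$C=\{x:\psi_\sigma(x-a_\sigma)\le0\text{ for all }\sigma\},\qquad B_n=C\cap(-C).$$
The constraint at the root makes $B_n$ bounded. The origin is interior because $\psi_\sigma(-a_\sigma)\le-1+12\varepsilon<0$. So $B_n$ is a unit ball, and its defining inequalities have polynomial size.

*The number of facets.* Let $\tau$ be a leaf and $\sigma\ne\tau$ a node. If $\sigma$ is an ancestor of $\tau$, of length $j$, then
$$\psi_\sigma(a_\tau-a_\sigma)\le\varepsilon^{j+1}(r_j-2+12\varepsilon)<0.$$
Otherwise $\tau$ begins with $\omega s$ and $\sigma$ with $\omega(-s)$, for some $\omega$ of length $j$. Then $a_\tau-a_\sigma$ is within $8\varepsilon^{j+2}$ of $2s\varepsilon^{j+1}d(t_\omega)$ in the $\infty$-norm. By (4),
$$\psi_\sigma(s\,d(t_\omega))=s(t_\sigma-t_\omega)+r_{|\sigma|}\le-r_j/3,$$
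and so $\psi_\sigma(a_\tau-a_\sigma)\le\varepsilon^{j+1}(-2r_j/3+24\varepsilon)<0$.

Also $\psi_\sigma(-a_\tau-a_\sigma)\le-2+24\varepsilon<0$ for every node $\sigma$. Near $a_\tau$, therefore, $B_n$ coincides with the cone $\{x:\psi_\tau(x-a_\tau)\le0\}$. This cone has a facet with normal $(1,t_\tau+r_h,0,\dots,0)$, and the $2^h$ leaves give different normals.

*Two properties of boxes.* For $|\sigma|=j$, let
$$W_\sigma=\{x:\|x-a_\sigma\|_\infty\le\Lambda\varepsilon^{j+1}\}.$$
The box of a child is contained in that of its parent.

(a) *If $\psi_\sigma(x-a_\sigma)\le0$, and $\psi_\tau(x-a_\tau)\ge0$ for a proper descendant $\tau$ of $\sigma$, then $x\in W_\sigma$.*

To see this, put $y=x-a_\sigma$ and $\rho=\max_{i\ge2}|y_i|$. Subadditivity and (4) give
$$-12\varepsilon^{j+1}\le\psi_\tau(y)\le\psi_\sigma(y)-r_j\rho/3.$$
Hence $\rho\le36\varepsilon^{j+1}/r_j$ and $|\psi_\sigma(y)|\le12\varepsilon^{j+1}$. It follows that $|y_1|\le12\varepsilon^{j+1}+2\rho\le\Lambda\varepsilon^{j+1}$.

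(b) *A hyperplane meets at most $n$ boxes of any one depth.*

Suppose that it meets $n+1$ of them, and let $\nu$ be its normal, with $\|\nu\|_1=1$. The paths to these nodes branch at $n$ distinct nodes $\omega$, and the hyperplane meets the boxes of both children of each $\omega$. Subtracting two such points of the hyperplane gives $|\langle\nu,d(t_\omega)\rangle|\le\Lambda\varepsilon$.

Now $\langle\nu,d(t)\rangle$ is a polynomial of degree less than $n$ whose coefficients have absolute values summing to 1. For each Lagrange basis polynomial at the $n$ points $t_\omega$, the corresponding sum is at most $(2/r_h)^{n-1}$. Interpolation gives the contradiction
$$1\le n\Lambda\varepsilon(2/r_h)^{n-1}=0.42.$$

*The algorithm.* The answer to MAX$\mathcal N$ is "no" exactly when both $P/\beta$ and $-P/\beta$ lie in $\operatorname{int}C$. It thus suffices to test whether a nonempty polytope $P$ with $m$ inequalities lies in $\operatorname{int}C$. Starting at the root, process a node $\sigma$ as follows.

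1. Test by linear programming whether $\psi_\sigma(x-a_\sigma)<0$ for all $x\in P$. If not, stop and report that containment fails.
2. If $|\sigma|<h$ and $P$ meets $W_\sigma$, process both children of $\sigma$.

Report containment if no test fails.

Suppose that some $x\in P$ has $\psi_\tau(x-a_\tau)\ge0$. By (a), each processed ancestor of $\tau$ either fails its test or has $x$ in its box. A failure is therefore found, and the algorithm is correct.

If the children of $\sigma$ are processed, then $W_\sigma$ contains a point of $P$. It also contains $a_\sigma$, which is not in $P$ by step 1. So one of the $m$ bounding hyperplanes of $P$ meets $W_\sigma$. By (b), this happens for at most $mn$ nodes of each depth. At most $2mnh+1$ nodes are processed, each with $O(n)$ linear programs of polynomial size. ∎

By (a) and (b), every hyperplane section of this ball has only polynomially many facets. In particular, the sequence is not coherent.

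We close with two questions that the arguments above do not answer.

**Problem 11.** *Does Corollary 7 hold for all coherent polytopal norms that have facets of polynomial size and can be evaluated in polynomial time?*

Efficient optimization over a polytope is now known to give a small *virtual* extended formulation [21], but Lemma 4 needs an ordinary one.

**Problem 12.** *Suppose that a coherent describable norm can be maximized with relative error $\varepsilon$ in polynomial time for each fixed $\varepsilon>0$. Under a standard complexity hypothesis, must $g(n,\varepsilon)$ be polynomially bounded for each fixed $\varepsilon$?*

Theorem 5(B) does not decide this, because its gap shrinks polynomially with $n$. For background on the approximation of norm maxima and related radii, see [15].

## References

[1] L. ADLEMAN: Two theorems on random polynomial time, *Proc. 19th IEEE Symp. on Foundations of Computer Science*, 1978, 75–83.

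[2] D. AVIS, D. BREMNER, H. R. TIWARY, and O. WATANABE: Polynomial size linear programs for problems in P, arXiv:1408.0807.

[3] E. BALAS: Disjunctive programming: properties of the convex hull of feasible points, *Discrete Appl. Math.*, **89** (1998) 3–44.

[4] A. BEN-TAL, and A. NEMIROVSKI: On polyhedral approximations of the second-order cone, *Math. Oper. Res.*, **26** (2001) 193–205.

[5] H. L. BODLAENDER, P. GRITZMANN, V. KLEE, and J. VAN LEEUWEN: Computational complexity of norm-maximization, *Combinatorica*, **10** (1990) 203–225.

[6] A. BRIEDEN: Geometric optimization problems likely not contained in APX, *Discrete Comput. Geom.*, **28** (2002) 201–209.

[7] J. L. CARTER, and M. N. WEGMAN: Universal classes of hash functions, *J. Comput. System Sci.*, **18** (1979) 143–154.

[8] A. DAS, V. FROESE, M. GRILLO, D. GUPTA, C. HERTRICH, T. J. LOGARAJAH, G. LOHO, M. MORE, and M. STARGALLA: Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes, arXiv:2608.24865.

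[9] M. DATAR, N. IMMORLICA, P. INDYK, and V. S. MIRROKNI: Locality-sensitive hashing scheme based on $p$-stable distributions, *Proc. 20th Symp. on Computational Geometry*, 2004, 253–262.

[10] R. M. FREUND, and J. B. ORLIN: On the complexity of four polyhedral set containment problems, *Math. Programming*, **33** (1985) 139–145.

[11] M. GRÖTSCHEL, L. LOVÁSZ, and A. SCHRIJVER: *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[12] P. HRUBEŠ: On $\epsilon$-sensitive monotone computations, *Comput. Complexity*, **29** (2020), article 6.

[13] R. IMPAGLIAZZO, and R. PATURI: On the complexity of $k$-SAT, *J. Comput. System Sci.*, **62** (2001) 367–375.

[14] V. KAIBEL, and K. PASHKOVICH: Constructing extended formulations from reflection relations, *Proc. 15th Conf. on Integer Programming and Combinatorial Optimization*, 2011, 287–300.

[15] P. GRITZMANN, and V. KLEE: Computational convexity, Chapter 36 of *Handbook of Discrete and Computational Geometry*, 3rd ed., CRC Press, 2017.

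[16] C. KNAUER, S. KÖNIG, and D. WERNER: Fixed parameter complexity and approximability of norm maximization, arXiv:1307.6414.

[17] O. L. MANGASARIAN, and T.-H. SHIAU: A variable-complexity norm maximization problem, *SIAM J. Algebraic Discrete Methods*, **7** (1986) 455–461.

[18] P. M. PARDALOS, and S. A. VAVASIS: Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optim.*, **1** (1991) 15–22.

[19] A. SCHRIJVER: *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[20] L. G. VALIANT: Reducibility by algebraic projections, *Enseign. Math.*, **28** (1982) 253–268.

[21] Virtual extended formulations from efficient optimization, preprint, arXiv:2612.21167.
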